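\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Anisotropic functional deconvolution of layered media with long-memory errors: minimax exponents without separation of the interfaces}
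\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study functional deconvolution when the signal is a function of mixed Besov smoothness plus $K$ jumps along curves. The curves and the jump sizes are $\beta$-H\"older, $\beta>1/2$, and the curves may touch, cross or merge. The kernel is known and regular smooth of degree $\nu$. The noise is Gaussian, with known covariance and one memory parameter $\alpha$, and $\nu+\alpha/2\ge1$. For a sufficiently smooth Besov component ($p\ge2$, $s_1\ge1+1/p$, $s_2\ge1/2$ is enough), we determine the exponent of the minimax $L^2$-risk in the continuous model. It has four phases, two of which arise because the smooth component can mask a stack of thin layers. The bounds match up to logarithmic factors, except on one hypersurface of parameters, where the gap is subpolynomial. Hard thresholding of hyperbolic wavelet coefficients is polynomially suboptimal whenever $\beta>1$. Our estimator uses the parameters of the class, and we show that adaptation to all of them is impossible in general.

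{\bf Keywords and phrases:} functional deconvolution, long memory, edges, super-resolution, mixed smoothness, minimax rates.

{\bf AMS Subject Classification:} 62G05, 62G20, 62G08.
\end{abstract}

\section{Introduction.}

Let $\TT=\RR/\ZZ$ and $U=\TT\times[0,1]$. We wish to recover a real function $f\in L^2(U)$ from
\begin{equation}\label{model}
Y(t,x)=\int_0^1f(y,x)\,g(t-y,x)\,dy+\eps\,\xi(t,x),\qquad (t,x)\in U,
\end{equation}
where $g$ is a known real kernel and $\eps\to0$. In seismic inversion, $t$ is depth and $x$ labels the profile. Equation \eqref{model}, with $\eps^2=\sigma^2/(MN^\alpha)$, is the continuous counterpart of the sampling model
\begin{equation}\label{sampled}
Y(t_i,x_l)=\int_0^1f(y,x_l)\,g(t_i-y,x_l)\,dy+\sigma\xi_{il},\qquad t_i=\frac iN,\quad x_l=\frac lM,
\end{equation}
in which the errors are independent across the $M$ profiles and have long memory along each of them. Write $\phi_m(x)$ for the Fourier coefficients of $\phi(\cdot,x)$, and put $\jb m=1+|m|$.

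\medskip\noindent
{\bf Assumption A.1.} The noise $\xi$ is a centered generalized Gaussian field with known covariance. For some $\alpha\in(0,1]$, uniformly over real test functions $\phi$,
\begin{equation}\label{noise}
\Var\xi(\phi)\asymp\int_0^1\sum_m\jb m^{\alpha-1}|\phi_m(x)|^2dx .
\end{equation}
This covers noise that is white in $x$ and fractional in $t$, with Hurst index $1-\alpha/2$ (Section 4.3). Benhaddou (2017) assumes instead that all eigenvalues of the covariance matrix of a profile have order $N^{1-\alpha}$. We do not use that condition, since the smallest eigenvalue for a stationary sequence never exceeds its variance. Unlike that paper, we take the same $\alpha$ for all profiles.

Benhaddou, Pensky and Picard (2013) studied \eqref{model} with white noise and proved that hyperbolic wavelet thresholding is nearly minimax over Besov balls $B^{s_1,s_2}_{p,q}$ of mixed smoothness. Long memory was brought in by Benhaddou (2017) and Benhaddou and Liu (2018), following the one-dimensional work of Wang (1997) and Kulik et al.\ (2015). The application behind this theory is the recovery of underground layers. Yet when $\min\{s_1,s_2\}>1/p$, every function in such a ball is continuous, so none of them has a sharp boundary between two layers. We therefore consider
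\begin{equation}\label{class}
f=F+u,\qquad F(t,x)=\sum_{k=1}^Ka_k(x)\,S\big(t-\tau_k(x)\big),
\end{equation}
where $S$ is the periodic function equal to $1/2-t$ on $[0,1)$. The {\it background} $u$ lies in a ball of $B^{s_1,s_2}_{p,q}$. The {\it interfaces} $\tau_k$ and the jumps $a_k$ are $\beta$-H\"older. Layers may be arbitrarily thin or pinch out, and jumps may vanish or change sign.

Parts of this problem have been treated separately. For one jump on a smooth background in one dimension, Neumann (1997) and Goldenshluger, Tsybakov and Zeevi (2006) found the optimal rates and showed that they depend on the background. Edges in images were studied by Korostelev and Tsybakov (1993) for direct data and by Cand\`es and Donoho (2002) for Radon data. For $K$ colliding points on a line, with no background, the error is governed by the exponent $2K-1$; see Heinrich and Kahn (2018), Wu and Yang (2020) and Batenkov et al.\ (2021).

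We determine the minimax exponent for the whole class \eqref{class}, for regular smooth kernels and under the restrictions \eqref{cond} below. These require $\beta>1/2$, $\nu+\alpha/2\ge1$ and a minimal smoothness of $u$. The main obstacle is the background. At low frequencies in $t$, it can imitate a stack of thin layers, even one that varies quickly in $x$. At high frequencies, the noise can be too strong to support a search over all interfaces. Our estimator climbs from low to high frequencies. The key fact is that the layered functions that survive at one frequency form a set of small entropy, so that they can be compared at the next one.

Several tools are borrowed. Newton interpolation at the atoms of two discrete measures is used by Wu and Yang (2020), and a tree of clusters by Heinrich and Kahn (2018). The selection rule is that of Yatracos (1985), and the splitting of Gaussian data is described in Nemirovski (2000). The use of a weak norm in $x$ is related to the plug-in property of Bickel and Ritov (2003). Proceeding from low to high frequencies is a familiar numerical device in waveform inversion (Bunks et al.\ (1995)), where it serves to avoid local minima.

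\section{Estimation Algorithm.}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(U)$, and $L=\ln(1/\eps)$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on the parameters in the assumptions and on the wavelets. Throughout, $\eps$ is sufficiently small.

\medskip\noindent
{\bf Assumption A.2.} For some $\nu>0$, $|g_m(x)|\asymp\jb m^{-\nu}$ uniformly in $m$ and $x$.
\medskip

Put $\rho=\nu+\alpha/2$ and $\|\phi\|_\pm^2=\int_0^1\sum_m\jb m^{\pm(2\rho-1)}|\phi_m(x)|^2dx$. Let $\phi$ be real with $\|\phi\|_+<\infty$. Applying $Y$ to the test with coefficients $\phi_m/\overline{g_m}$ gives
\begin{equation}\label{obs}
\cY(\phi)=(f,\phi)+\eps\zeta(\phi),\qquad\Var\zeta(\phi)\asymp\|\phi\|_+^2,
\end{equation}
with $\zeta$ centered Gaussian. Hence the Kullback divergence satisfies
\begin{equation}\label{KL}
\mathrm{KL}(f,f')=\sup_\phi\frac{(f-f',\phi)^2}{2\eps^2\Var\zeta(\phi)}\lesssim\eps^{-2}\|f-f'\|_-^2 .
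\end{equation}

Let $\psi_{j_1,k_1}(t)$ be a periodized Meyer basis, generated by Schwartz functions. Let $\eta_{j_2,k_2}(x)$ be a periodized Daubechies basis of class $C^1$ with $s_0>s_2$ vanishing moments. Levels are nonnegative, and the lowest level of each basis consists of scaling functions. For $\omega=(j_1,k_1;j_2,k_2)$ put $\Psi_\omega=\psi_{j_1,k_1}\eta_{j_2,k_2}$. With $s_i^*=s_i+1/2-1/p$, the norm of $B^{s_1,s_2}_{p,q}$ is
\[
\|u\|_B=\Big(\sum_{j_1,j_2}2^{(j_1s_1^*+j_2s_2^*)q}\Big(\sum_{k_1,k_2}|(u,\Psi_\omega)|^p\Big)^{q/p}\Big)^{1/q}.
\]
Let $\cF$ be the set of functions $F$ in \eqref{class} for which all $a_k$ and $\tau_k$ lie in the $\beta$-H\"older ball of radius $A>0$. That is, their derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $A$, and the last one is H\"older of order $\beta+1-\lceil\beta\rceil$ with constant $A$. Denote
\[
\ka=2K-1,\qquad\ka_0=\min\{\ka,\rho\},\qquad s=s_1-\frac1p,\qquad p'=\min\{p,2\},\qquad\varpi=\frac{\rho-\ka}{s+\ka}.
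\]

\noindent
{\bf Assumption A.3.} The function $f$ belongs to $\Theta=\{F+u:F\in\cF,\ \|u\|_B\le A\}$, where $K\ge1$, $1\le p,q\le\infty$, and
\begin{equation}\label{cond}
\beta>\frac12,\qquad\rho\ge1,\qquad s_2\ge\frac1{p'},\qquad s>0,\qquad\frac1s+\frac1{\ka_0}\le p'.
\end{equation}
The last inequality holds, for instance, if $p\ge2$ and $s\ge1$.

\medskip
The risk will be of order about $\eps^{1/\theta}$. If $\rho\le\ka$, we set $\theta=\rho+1/(2\beta)$. If $\rho>\ka$, we set
\begin{equation}\label{theta}
\theta=\max\{\theta_1,\theta_2\},\qquad\theta_1=\ka+\varpi\ka,\qquad\theta_2=\ka+\frac1{2\beta}+\varpi\Big(\ka-\frac{s_2}\beta\Big)_+ .
\end{equation}
In both cases $\theta>1$. Choose a negative power of two $h$ with $\delta:=h^\beta\asymp\eps^{1/\theta}$. A {\it window} is a dyadic interval $I\subset[0,1]$ of length $h$. A {\it frequency} is a power of two $\la\in[8,1/\delta]$. The accuracy that we aim for at frequency $\la$ is
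\[
e_\la=(\la\delta)^{\ka_0}.
\]
Fix a frequency $\Lambda\asymp\delta^{-\ka_0/(s+\ka_0)}$, so that $\Lambda^{-s}\asymp e_\Lambda$. If $\rho>\ka$, also fix a frequency $\la_0$, and define $H_\la$, by
\begin{equation}\label{H}
\la_0\asymp\delta^{-(\ka-s_2/\beta)_+/(s+\ka)},\qquad\la^{-s}H_\la^{s_2}=e_\la .
\end{equation}
Then $h\lesssim H_\la\lesssim1$ for $\la_0\le\la\le\Lambda$.

\medskip\noindent
{\bf Local moments.} Fix a smooth function $P$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$, such that $\int y^nP(y)dy=0$ for $0\le n\le\ka+s+1$ and $\|P^{(n)}\|_\infty\le C^{n+1}(n!)^2$ for all $n$. To obtain one, take a Gevrey cutoff and correct its moments by a polynomial times a nonnegative Gevrey bump supported in $(1,2)$. Put $P_r(y)=y^rP(y)$ and, for $w\in L^2(U)$ extended periodically in $t$,
\[
\mu_r^\la(w;y,x)=-\int_\RR w(t,x)\,\partial_t\big[P_r(\la(t-y))\big]dt,\qquad0\le r\le\ka .
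\]
We average these moments along curves. Let $\cZ_I$ be the set of polynomials of degree less than $\beta$ whose oscillation on $I$ is at most $1/8$. With $\gamma=\min\{\beta,1\}$, let $\cA_I$ be the set of functions $c$ that vanish outside $I$ and satisfy
\[
|c|\le1,\qquad\int_\RR|c(x+y)-c(x)|dx\le h(y/h)^\gamma\quad\text{for }0<y\le h .
\]
Define the seminorms
\begin{gather*}
N_I^\la(w)=\max_{r\le\ka}\ \sup_{z\in\cZ_I,\,c\in\cA_I}\frac1h\Big|\int_Ic(x)\,\mu_r^\la(w;z(x),x)\,dx\Big|,\\
\|w\|_\la=\Big(h\sum_IN_I^\la(w)^{p'}\Big)^{1/p'},\qquad[w]_\la=\inf_u\big\{\|w-u\|_\la+e_\la\|u\|_B\big\}.
\end{gather*}
The last one measures the part of $w$ that a background cannot explain at frequency $\la$. The estimator rests on four lemmas, proved in Section 4 under Assumptions A.1--A.3.

\begin{lemma}\label{lem:basic}
{\rm(a)} For every frequency $\la$, one has $\|w\|_\la\lesssim\la^\rho\|w\|_-$ and $\|u\|_\la\lesssim\la^{-s}\|u\|_B$. If $u$ involves only levels with $2^{-j_2}\le H$, then $\|u\|_\la\lesssim\la^{-s}H^{s_2}\|u\|_B$.

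{\rm(b)} There is a finite set $\cG$ of tests, with $\|\phi\|_+\lesssim1$ and $\ln|\cG|\lesssim L$, such that for all $w$ and all frequencies $\la$,
\[
\|w\|_\la\lesssim\la^\rho h^{-1/2}\max_{\phi\in\cG}|(w,\phi)|+\eps\|w\| .
\]
\end{lemma}

\begin{lemma}\label{lem:extra}
If $v\in\cF-\cF$ and $\la\le\la'$ are frequencies, then $\|v\|_{\la'}\lesssim(\la'/\la)^\ka\|v\|_\la$.
\end{lemma}

\begin{lemma}\label{lem:entropy}
Let $\rho>\ka$, $\la_0\le\la\le\Lambda$, $F^\circ\in\cF$ and $T\ge1$. The set
\[
\cC=\{F'\in\cF:[F'-F^\circ]_\la\le Te_\la\}
\]
has a subset $\cN$, with $\ln|\cN|\le CL^3/H_\la$, such that for each $F'\in\cC$ some $F^*\in\cN$ satisfies $\|F'-F^*\|_{\la'}\le CTe_{\la'}$ at all frequencies $\la'\ge\la$. The constant $C$ does not depend on $T$.
\end{lemma}

\begin{lemma}\label{lem:grid}
Let $\rho>\ka$. There are frequencies $\la_0<\la_1<\dots<\la_J=\Lambda$ for which
\[
\Xi:=1+\max_{1\le j\le J}\eps\la_j^\rho H_{\la_{j-1}}^{-1/2}/e_{\la_j}
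\]
and $J$ satisfy $\Xi\lesssim1$, $J\lesssim\ln L$ if $2\varpi s_2\ne1$, and $\ln\Xi+J\lesssim\sqrt L$ if $2\varpi s_2=1$.
\end{lemma}

\noindent
{\bf The estimator.} If $\rho\le\ka$, put $J=0$ and $\Xi=1$. Otherwise take the frequencies of Lemma \ref{lem:grid}. Let $T_j=C_0^{j+1}L^2\Xi$, with $C_0$ a large constant. Generate independent copies $\zeta_0,\dots,\zeta_J$ of $\zeta$, with average $\bar\zeta$, and set $\cY_j=\cY+\eps\sqrt{J+1}(\zeta_j-\bar\zeta)$. These are independent observations of the form \eqref{obs}, with noise level $\eps\sqrt{J+1}$.

{\it Step $0$.} Fix a sequence of functions $F'+u'$ that is dense in $\Theta$. Let $\widehat f_0=\widehat F_0+\widehat u_0$ be its first element that minimizes $\max_{\phi\in\cG}|\cY_0(\phi)-(F'+u',\phi)|$ to within $\eps$.

{\it Step $j$, $1\le j\le J$.} Let $\cN_j$ be the set given by Lemma \ref{lem:entropy} for $\la_{j-1}$, $\widehat F_{j-1}$ and $T_{j-1}$. By Lemma \ref{lem:basic}(a) and the Hahn--Banach theorem, for each pair $F',F''\in\cN_j$ there is a test $\phi$ with
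\begin{equation}\label{HB}
(F'-F'',\phi)=[F'-F'']_{\la_j},\qquad|(w,\phi)|\le[w]_{\la_j}\ \text{ for all }w,\qquad\|\phi\|_+\lesssim\la_j^\rho .
\end{equation}
Let $\cG_j$ contain one such test for each pair. Let $\widehat F_j$ minimize $\max_{\phi\in\cG_j}|\cY_j(\phi)-(F',\phi)|$ over $F'\in\cN_j$.

{\it Last step.} With $\Omega_\delta=\{\omega:2^{2sj_1+j_2}\le1/\delta\}$, put
\begin{equation}\label{est}
\widehat f=\widehat F_J+\sum_{\omega\in\Omega_\delta}\big(\cY(\Psi_\omega)-(\widehat F_J,\Psi_\omega)\big)\Psi_\omega .
\end{equation}
Each $\widehat F_j$ takes countably many values, so all choices can be made measurably. Averaging over the auxiliary noise removes the randomization and does not increase the risk.

\section{Convergence rates and asymptotic optimality.}

Let $R_\eps(\Theta)=\inf_{\tilde f}\sup_{f\in\Theta}\EE\|\tilde f-f\|^2$, where $\tilde f$ ranges over all estimators. Written out, the exponent is
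\begin{equation}\label{phases}
\theta=\begin{cases}
\rho+\dfrac1{2\beta},&\text{if }\rho\le\ka,\\[2mm]
\ka+\dfrac1{2\beta},&\text{if }\rho>\ka,\ \ s_2\ge\ka\beta,\ \ 2\varpi\ka\beta<1,\\[2mm]
\dfrac{\ka(s+\rho)}{s+\ka}+\dfrac{1-2\varpi s_2}{2\beta},&\text{if }\rho>\ka,\ \ s_2<\ka\beta,\ \ 2\varpi s_2<1,\\[3mm]
\dfrac{\ka(s+\rho)}{s+\ka},&\text{if }\rho>\ka,\ \ 2\varpi\min\{s_2,\ka\beta\}\ge1 .
\end{cases}
\end{equation}

\begin{theorem}\label{th:lower}
Under Assumptions A.1--A.3, as $\eps\to0$,
\[
R_\eps(\Theta)\ge c\,\eps^{1/\theta}L^{-\II(\rho=\ka)/(2\theta)} .
\]
\end{theorem}

For the upper bound we need to pass from local moments to the $L^2$-norm.

\begin{lemma}\label{lem:stab}
Let \eqref{cond} hold, $v\in\cF-\cF$ and $T\ge1$. If $\|v\|_\la\le Te_\la$ for all frequencies $\la\ge\Lambda$, then $\|v\|^2\lesssim LT^2\delta$.
\end{lemma}

\begin{theorem}\label{th:upper}
Let Assumptions A.1--A.3 hold and let $C_0$ be large enough. As $\eps\to0$, the estimator \eqref{est} satisfies
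\[
\sup_{f\in\Theta}\EE\|\widehat f-f\|^2\le\begin{cases}\eps^{1/\theta}L^C,&\text{if }2\varpi s_2\ne1,\\ \eps^{1/\theta}\exp(C\sqrt L),&\text{if }2\varpi s_2=1.\end{cases}
\]
In particular, $\ln R_\eps(\Theta)/\ln\eps\to1/\theta$.
\end{theorem}

The bounds carry over to sampled data in a range that includes $M\asymp N$.

\begin{corollary}\label{cor}
In model \eqref{sampled}, let $\sigma$ be fixed. Let the errors of different profiles be independent centered stationary Gaussian sequences, with known spectral densities uniformly comparable to $|y|^{\alpha-1}$ on $[-1/2,1/2]$. Let Assumptions A.2 and A.3 hold, with
\[
\rho>1,\qquad\beta\ge1,\qquad s\ge1,\qquad s_2>1+1/p,\qquad N^\alpha\lesssim M\lesssim N^{2\nu}.
\]
Then the bounds of Theorems \ref{th:lower} and \ref{th:upper} hold for the minimax risk, with $\eps^2=\sigma^2/(MN^\alpha)$.
\end{corollary}

Two features of the theory without interfaces are lost: the optimality of thresholding, and adaptivity.

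\begin{proposition}\label{prop}
Let Assumptions A.1--A.3 hold.

{\rm(a)} Every estimator $\sum_\omega I_\omega\cY(\Psi_\omega)\Psi_\omega$, with possibly data-dependent $I_\omega\in\{0,1\}$, has maximal risk at least $c\eps^{1/(\rho+1/2)}$ over $\Theta$. This exceeds $R_\eps(\Theta)$ by a power of $1/\eps$ if $\beta>1$, or if $\beta=1$ and $\rho>\ka$.

{\rm(b)} Take $\rho=11$, $p=\infty$, $\beta=1$ and $s_2=7$. The classes with $(K,s_1)=(1,1)$ and $(K,s_1)=(4,21)$ have minimax risks $\eps^{1/6}$ and $\eps^{1/8}$, up to logarithmic factors. Every estimator has maximal risk at least $c\eps^{1/9}$ over one of them.
\end{proposition}

\begin{remark}{\rm
{\bf(i)} In the first phase of \eqref{phases}, the exponent depends neither on $K$ nor on the background. For $\rho=1$ and $\beta=2$ the rate is $\eps^{4/5}$, the same as Cand\`es and Donoho (2002) found for Radon data.

\noindent{\bf(ii)} In the other three phases, $\theta<\rho+1/(2\beta)$, so the bound on the number of interfaces yields super-resolution. In the second phase, the exponent $2K-1$ of colliding points appears, and the background does not affect $\theta$.

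\noindent{\bf(iii)} In the third and fourth phases, the background masks the layers. The least favourable signals are short lenses in the third phase, and stacks whose length is of order one in the fourth. For $K=1$ and $\alpha=1$, the fourth phase gives $\eps^{(2s+2)/(2s+2\nu+1)}$. This is the rate of Goldenshluger et al.\ (2006) for locating one jump in one dimension.

\noindent{\bf(iv)} In Corollary \ref{cor} the rate is $(MN^\alpha)^{-1/(2\theta)}$. Long memory always enters through $N^\alpha$. It also enters through $\rho$, in every phase but the second.

\noindent{\bf(v)} The estimator involves exhaustive searches, and we make no claim about its computational cost. We do not settle the exact logarithmic factors or the parameters outside \eqref{cond}.
}\end{remark}

\section{Proofs.}

\subsection{Proof of the lower bounds.}

{\bf Proof of Theorem \ref{th:lower}.} In this proof, $\delta=\eps^{1/\theta}L^{-\II(\rho=\ka)/(2\theta)}$. Choose $H$, with $1/H$ an integer, and a real $\la\ge1$ as follows:
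\[
\begin{array}{lll}
H\asymp\delta^{1/\beta},&\la=1,&\text{if }\rho\le\ka;\\
H=1,&\la=\delta^{-\ka/(s+\ka)},&\text{if }\rho>\ka\text{ and }\theta_1\ge\theta_2;\\
H\asymp\delta^{1/\beta},&\la=\delta^{-(\ka-s_2/\beta)_+/(s+\ka)},&\text{if }\rho>\ka\text{ and }\theta_1<\theta_2.
\end{array}
\]
In each case $\la\delta\to0$, and either $\la=1$ or $\la^{s+\ka}\delta^\ka\lesssim H^{s_2}$.

\underline{\bf The test functions.} Take constants $a_1,\dots,a_K$ with $\max|a_k|=A$ that solve the $K-1$ equations
\begin{equation}\label{odd}
\sum_{k=1}^Ka_kk^{2i-1}=0,\qquad i=1,\dots,K-1 .
\end{equation}
Fix a nonzero $b\in C_c^\infty(0,1)$ and a small constant $c_*>0$. For a vector of signs $\iota$, put
\[
w(x)=c_*\delta\sum_{l=0}^{1/H-1}\iota_l\,b(x/H-l),\qquad F_\iota(t,x)=\sum_ka_kS(t-kw(x)).
\]
Since $\delta\lesssim H^\beta$, we have $F_\iota\in\cF$ for small $c_*$. Let
\[
V(t,x)=\frac12\sum_ka_k\big[S(t-kw(x))-S(t+kw(x))\big].
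\]
Then $V$ is odd in $w$, and $F_\iota-V$ does not depend on $\iota$. Let $E_\la$ be the projection in $t$ onto the levels $2^{j_1}<\la$, so that $E_1=0$. Define $f_\iota=F_\iota-E_\la V$.

\underline{\bf Membership in $\Theta$.} We show that $\|E_\la V\|_B\le A$. Let $2^{j_1}<\la$. Then $\int V(t,x)\psi_{j_1,k_1}(t)dt=G(w(x))$ for a smooth odd function $G$, and $G^{(n)}(0)=0$ for $n<\ka$ by \eqref{odd}. Note that $\partial_y\int S(t-y)\psi(t)dt=-\psi(y)+\int\psi$. The localization of Meyer wavelets therefore gives
\[
|G^{(n)}(y)|\lesssim2^{j_1(n-1/2)}d_{k_1}\quad(n\ge1,\ |y|\le2^{-j_1}),\qquad d_{k_1}=\big(1+\dist(k_1,2^{j_1}\ZZ)\big)^{-2}.
\]
By Taylor's formula and the chain rule, $|\partial_x^nG(w(x))|\lesssim2^{-j_1/2}(2^{j_1}c_*\delta)^\ka H^{-n}d_{k_1}$ for $0\le n\le s_0$. The vanishing moments of $\eta$ now give
\[
|(V,\Psi_\omega)|\lesssim2^{-(j_1+j_2)/2}(2^{j_1}c_*\delta)^\ka\min\{1,(2^{j_2}H)^{-s_0}\}\,d_{k_1}.
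\]
Summing, we get $\|E_\la V\|_B\lesssim c_*^\ka\la^{s+\ka}\delta^\ka H^{-s_2}$. For $\la>1$ this is at most $A$ if $c_*$ is small, and for $\la=1$ there is nothing to prove.

\underline{\bf Separation and divergence.} Changing one sign changes $f_\iota$ by $2(V-E_\la V)$ on one strip of width $H$. For fixed $x$, $V$ is a step function with a jump of size $A/2$ between two steps of length at least $|w|$. Hence $\int V^2dt\gtrsim|w|$. Also $\int|V|dt\lesssim|w|$, so $\int(E_\la V)^2dt\lesssim\la w^2=o(|w|)$. The squared distance between neighbouring hypotheses is thus at least $cH\delta$.

For $m\ne0$ we have $|V_m(x)|=|2\pi m|^{-1}|\sum_ka_k\sin(2\pi mkw(x))|$. By \eqref{odd}, this is at most $C|m|^{-1}\min\{1,|m|\delta\}^\ka$. Meyer wavelets of level $j_1$ have spectrum in $|m|\asymp2^{j_1}$, so \eqref{KL} bounds the divergence between neighbours by
\begin{equation}\label{KLsum}
\frac{CH}{\eps^2}\sum_{m\ge c\la}\frac{\min\{1,m\delta\}^{2\ka}}{m^{1+2\rho}}\lesssim\frac H{\eps^2}\times\begin{cases}\delta^{2\rho},&\rho<\ka,\\ \delta^{2\rho}L,&\rho=\ka,\\ \delta^{2\ka}\la^{2\ka-2\rho},&\rho>\ka .\end{cases}
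\end{equation}
With our choices, this is $O(1)$. Every test between two neighbours therefore has a sum of error probabilities bounded away from zero. Assouad's lemma (Tsybakov (2009), Theorem 2.12) adds up the $1/H$ strips and gives $R_\eps(\Theta)\gtrsim\delta$. $\Box$

\medskip\noindent
{\bf Proof of Proposition \ref{prop}.} (a) Take $f=aS(t-ax)$ with $a=\min\{A,1\}$. The function $y\mapsto\int S(t-y)\psi_{j_1,k_1}(t)dt$ has $L^2$-norm $O(2^{-j_1})$, so $|(f,\Psi_\omega)|\lesssim2^{-j_1}$. The standard deviation of $\eps\zeta(\Psi_\omega)$ has order $\eps2^{j_1(\rho-1/2)}$, which is at least $2^{-j_1}$ when $2^{j_1}\ge\eps^{-1/(\rho+1/2)}$. The error in a coefficient is at least $\min\{|(f,\Psi_\omega)|,\eps|\zeta(\Psi_\omega)|\}$. So the risk is at least a constant times the energy of $f$ in these levels. As $|f_m|\asymp1/|m|$, that energy is at least $c\eps^{1/(\rho+1/2)}$. For the last claim, note that $\varpi\ka<\rho-\ka$ when $\rho>\ka$, so that $\theta<\rho+1/(2\beta)$.

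(b) Formula \eqref{theta} gives $\theta=6$ and $\theta=8$. Build $V$ as above with $K=2$, $w\equiv c_*\delta$, $\delta=\eps^{1/9}$, $H=1$ and $\la=\delta^{-3/4}$. Then $V$ has four interfaces and belongs to the second class. Since $\la^4\delta^3=1$, the function $E_\la V$ belongs to the first. Their squared distance is at least $c\delta$. By \eqref{KLsum}, their divergence is $O(\eps^{-2}\delta^6\la^{-16})=O(1)$. The two-point bound completes the proof. $\Box$

\subsection{Proof of the upper bounds.}

{\bf Proof of Lemma \ref{lem:basic}.} (a) Since $|c|\le1$, Jensen's inequality gives
\begin{equation}\label{dom}
\|w\|_\la\le\big\|\max_r\sup_y|\mu_r^\la(w;y,\cdot)|\big\|_{L^{p'}[0,1]} .
\end{equation}
The periodization of $\partial_t[P_r(\la(t-y))]$ has Fourier coefficients of modulus $2\pi|m|\la^{-1}|\widehat P_r(m/\la)|$. Their squares, weighted by $\jb m^{2\rho-1}$, sum to $O(\la^{2\rho})$. The first bound follows from the Cauchy--Schwarz inequality and $p'\le2$.

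Let $u_{j_1j_2}$ be the part of $u$ at levels $(j_1,j_2)$. Its $L^p(U)$-norm is at most $C2^{-j_1s_1-j_2s_2}\|u\|_B$, and it is a trigonometric polynomial of degree $O(2^{j_1})$ in $t$. By Nikolskii's inequality, $\sup_t|u_{j_1j_2}(t,\cdot)|$ has $L^p$-norm at most $C2^{-j_1s-j_2s_2}\|u\|_B$. With $R=\lfloor s\rfloor+1$, the vanishing moments of $P$ and Bernstein's inequality give
\[
|\mu_r^\la(u_{j_1j_2};y,x)|\lesssim\min\{1,(2^{j_1}/\la)^R\}\sup_t|u_{j_1j_2}(t,x)| .
\]
Sum over $j_1$ and $j_2$, and use \eqref{dom} and $p'\le p$.

(b) Expand $c\in\cA_I$ in the orthonormal Haar basis of $I$. For Haar wavelets with support of length $\ell$, the absolute values of the coefficients sum to at most
\[
\ell^{-1/2}\int|c(x+\ell/2)-c(x)|dx\le h^{1/2}(\ell/h)^{\gamma-1/2}.
\]
As $\gamma>1/2$, the absolute values of all coefficients, including the constant term, sum to $O(h^{1/2})$. The same bound shows that the terms with $\ell<\eps^Bh$ have total $L^2$-norm $O(\eps^{B(\gamma-1/2)})$, for any constant $B$. Modulo integer constants, $\cZ_I$ has an $\eps^B$-net in the uniform norm on $I$, whose cardinality is polynomial in $1/\eps$. Moreover,
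\[
|\mu_r^\la(w;y,x)|+|\partial_y\mu_r^\la(w;y,x)|\lesssim\la^{3/2}\|w(\cdot,x)\|_{L^2(\TT)} .
\]
For large $B$, truncating $c$ and rounding $z$ therefore change the expression that defines $N_I^\la(w)$ by at most $\eps\|w\|$. Let $\cG$ consist of the periodizations of $\la^{-\rho}\chi(x)\partial_t[P_r(\la(t-z(x)))]$, over all $\la$, $I$, $r$, all retained Haar functions $\chi$ and all $z$ in the net. By the computation in (a), these tests satisfy $\|\phi\|_+\lesssim1$. $\Box$

\medskip\noindent
{\bf Admissible multipliers.} From now on, write $v\in\cF-\cF$ as $v=\sum_{i=1}^{2K}b_i(x)S(t-z_i(x))$. Fix a window $I$ and $z\in\cZ_I$. After adding integers to the $z_i$, we may assume that $w_i=z_i-z$ satisfies $|w_i|\le3/4$ on $I$. The derivative of $S$ is the periodic Dirac mass minus $1$. Since $\int P_r=0$ and $\la\ge8$, it follows that
\begin{equation}\label{atoms}
\mu_r^\la(v;z(x),x)=\sum_ib_i(x)P_r(\la w_i(x)),\qquad x\in I .
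\end{equation}
Call a function on $I$ {\it admissible} if its extension by zero lies in $C\cA_I$ for a constant $C$. Indicators of subintervals are admissible, and so are bounded functions with Lipschitz constant $O(1/h)$. A bounded Lipschitz function of a bounded number of admissible functions, such as their product, is again admissible. We also claim that, for any frequency $\la$ and any Lipschitz function $\Phi$,
\begin{equation}\label{adm}
|\Phi|\lesssim1\ \text{ and }\ |\Phi'(t)|\lesssim\la(1+\la|t|)^{-2}\quad\Longrightarrow\quad\Phi(w_i)\text{ is admissible.}
\end{equation}
Indeed, by Taylor's formula $w_i=\pi+\varrho$ on $I$, where $\pi$ is a polynomial of degree less than $\beta$, $|\varrho|\lesssim\delta$, and $|\varrho(x+y)-\varrho(x)|\lesssim\delta(y/h)^\gamma$. Put $\vartheta(y)=y/(1+|y|)$. Change first $\varrho$ and then $\pi$, and use $\la\delta\le1$. For $x,x+y\in I$ this gives
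\[
|\Phi(w_i(x+y))-\Phi(w_i(x))|\lesssim(y/h)^\gamma+|\vartheta(\la\pi(x+y))-\vartheta(\la\pi(x))| .
\]
The function $\vartheta(\la\pi)$ is bounded by $1$ and has a bounded number of monotone pieces. So the last term has integral $O(y)$. The endpoints of $I$ also contribute $O(y)$, and \eqref{adm} follows.

\medskip\noindent
{\bf Proof of Lemma \ref{lem:extra}.} We may assume that $Q=\la'/\la\ge2$. Fix $I$, $z$ and $r$. Let $y_i(x)$ be the point of $[-2,2]$ nearest to $\la w_i(x)$. The Hermite interpolant of $y\mapsto P_r(Qy)$ at $y_1,\dots,y_{2K}$ is
\[
\Pi_x(y)=\sum_{l=1}^{2K}Q^{l-1}P_r[Qy_1,\dots,Qy_l]\prod_{i<l}(y-y_i)=:\sum_{n=0}^\ka c_n(x)y^n,
\]
where brackets denote divided differences. For every $i$,
\[
P_r(\la'w_i)=\Pi_x(\la w_i)P(\la w_i).
\]
Indeed, both sides vanish if $|\la w_i|\ge2$. Otherwise $\Pi_x(\la w_i)=P_r(\la'w_i)$, and this vanishes unless $|\la w_i|\le1$, in which case $P(\la w_i)=1$. By \eqref{atoms},
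\[
\mu_r^{\la'}(v;z(x),x)=\sum_{n=0}^\ka c_n(x)\,\mu_n^\la(v;z(x),x).
\]
It remains to show that each $Q^{-\ka}c_n$ is admissible, for then $N_I^{\la'}(v)\lesssim Q^\ka N_I^\la(v)$.

The function $P_r[t_1,\dots,t_l]$ is bounded, and so is its derivative in $t_i$, which equals $P_r[t_1,\dots,t_l,t_i]$. For $|t_i|\ge3$, this derivative is the divided difference of $P_r(t)/(t-t_i)^2$ at the other $l-1$ nodes (zero if $l=1$), and is therefore $O(t_i^{-2})$. Hence $P_r[t_1,\dots,t_l]$ is a bounded Lipschitz function of $\vartheta(t_1),\dots,\vartheta(t_l)$. Finally, $y_i$ and $\vartheta(Qy_i)$ are admissible by \eqref{adm}, applied with $\la$ and $\la'$ respectively. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:entropy}.} Choose a dyadic $H\asymp H_\la$, with $H\ge h$, such that the Daubechies levels with $2^{-j_2}>H$ span the scaling space of step $H$. Let $X$ denote a dyadic interval of length $H$. Restricted to $X$ and rescaled, the scaling space lies in a fixed finite-dimensional space of $C^1$ functions. Its members $\varphi$ therefore satisfy
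\begin{equation}\label{findim}
\sup_X|\varphi'|\lesssim H^{-1}\sup_X|\varphi|,\qquad\int_X\varphi^2\ge c_0H\sup_X|\varphi|^2 .
\end{equation}

Let $F'\in\cC$ and $v=F'-F^\circ$. Choose $u$ with $\|v-u\|_\la\le2Te_\la$ and $\|u\|_B\le2T$. Let $\bar u$ be the part of $u$ at the levels $2^{-j_2}>H$. By Lemma \ref{lem:basic}(a) and \eqref{H},
\begin{equation}\label{ubar}
\|v-\bar u\|_\la\lesssim Te_\la .
\end{equation}
Summing the wavelet series also gives $\|\bar u\|_\infty\lesssim T/H$. Put $m_r(y,x)=\mu_r^\la(\bar u;y,x)$. Each $m_r(y,\cdot)$ satisfies \eqref{findim}.

Split $\TT$ into $\la$ cells of length $1/\la$. Call a cell {\it heavy} for $X$ if the set of $x\in X$ at which some $z_i(x)$ is within $3/\la$ of the cell has measure greater than $c_0H/2$. Call it {\it light} otherwise. Each $x$ counts for $O(1)$ cells, so each $X$ has $O(1)$ heavy cells.

\underline{\bf Light cells.} Let $y$ lie in a light cell, and suppose that $m^*=\sup_X|m_r(y,\cdot)|>0$. On each window $I\subset X$, take the constant curve $z\equiv y$, and put
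\[
c(x)=\prod_i\min\{1,(\la|w_i(x)|-2)_+\}.
\]
This function is admissible by \eqref{adm}, and $c(x)\mu_r^\la(v;y,x)=0$ by \eqref{atoms}. It equals $1$ on $X$ outside a set of measure at most $c_0H/2$. By \eqref{findim}, the function $c\,m_r(y,\cdot)/m^*$ is admissible too, and
\[
\frac{c_0H}2m^*\le\int_Xc\,\frac{m_r(y,x)^2}{m^*}dx=\int_Xc\,\frac{m_r(y,x)}{m^*}\,\mu_r^\la(\bar u-v;y,x)dx\lesssim h\sum_{I\subset X}N_I^\la(v-\bar u).
\]
The right side depends neither on $y$ nor on $r$. Let $m_X$ be the supremum of $|m_r(y,x)|$ over all $r$, all $x\in X$ and all $y$ in light cells. Jensen's inequality and \eqref{ubar} give
\begin{equation}\label{light}
\Big(H\sum_Xm_X^{p'}\Big)^{1/p'}\lesssim Te_\la .
\end{equation}

\underline{\bf Heavy cells.} The derivative bounds on $P$ give $|\partial_y^nm_r|\le(T/H)C_1^{n+1}\la^n(n!)^2$ for all $n$. Take $n=\lceil C_2L\rceil$, and cut each cell into $O(n)$ pieces of length at most $1/(2C_1\la n)$. On each piece, the Taylor polynomial in $y$ of degree $n-1$ approximates $m_r$ to within $C_1(T/H)2^{-n}$. This is at most $Te_\la$ if $C_2$ is large. After the piece is rescaled to unit length, each Taylor coefficient is a function on $X$ from the space in \eqref{findim}, with supremum $O(T/H)$. It can be specified to within $Te_\la/n$ by $O(L)$ bits. Thus $O(L^3)$ bits specify the heavy cells of $X$, and all the $m_r$ on them to within $2Te_\la$.

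Doing this for all $X$ assigns to each $F'\in\cC$ a code of $O(L^3/H)$ bits. Suppose that $F'$ and $F''$ have the same code, and let $\bar u'$ and $\bar u''$ be the associated functions. Their moments differ by at most $4Te_\la$ on heavy cells, and both obey \eqref{light} on light cells. So $\|\bar u'-\bar u''\|_\la\lesssim Te_\la$ by \eqref{dom}, and $\|F'-F''\|_\la\lesssim Te_\la$ by \eqref{ubar}. Since $F'-F''\in\cF-\cF$, Lemma \ref{lem:extra} gives $\|F'-F''\|_{\la'}\lesssim Te_{\la'}$ for all $\la'\ge\la$. Let $\cN$ contain one function for each code that occurs. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:grid}.} The definitions give
\begin{equation}\label{ends}
\eps\la_0^\rho h^{-1/2}/e_{\la_0}\asymp\eps\delta^{-\theta_2}\lesssim1,\qquad\eps\Lambda^\rho/e_\Lambda\asymp\eps\delta^{-\theta_1}\lesssim1 .
\end{equation}
Put $W(\la)=\eps\la^\rho H_\la^{-1/2}/e_\la$, $a=\rho-\ka$ and $b=(s+\ka)/(2s_2)$. Then $W(\la)$ is proportional to $\la^{a-b}$, and \eqref{ends} shows that $W(\la_0)$ and $W(\Lambda)$ are $O(1)$. With $Q_j=\la_j/\la_{j-1}$, the $j$th term in $\Xi$ equals
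\[
W(\la_{j-1})Q_j^a=W(\la_j)Q_j^b .
\]
If $a<b$, start from $\la_0$ and let $Q_j$ be the least power of two above $2(\la_{j-1}/\la_0)^{(b-a)/a}$. If $a>b$, go down from $\Lambda$ and let $Q_j$ be the least power of two above $2(\Lambda/\la_j)^{(a-b)/b}$. Shorten the last step so as to end at the other endpoint. In both cases $\Xi\lesssim1$. The logarithmic distance from the starting point grows geometrically, so $J\lesssim\ln L$. The case $a=b$ is the case $2\varpi s_2=1$. There we take $Q_j=2^{\lceil\sqrt L\rceil}$, again shortening the last step. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:stab}.} Put $T_I=\max_{\la\ge\Lambda}N_I^\la(v)/e_\la$. There are $O(L)$ frequencies, so $h\sum_IT_I^{p'}\lesssim LT^2$. It suffices to prove that
\begin{equation}\label{local}
\int_0^1v(t,x)^2dt\lesssim\delta\,(1+T_I^{p'}),\qquad x\in I .
\end{equation}
Consider the pseudometric $D_{ij}=\sup_I\dist(z_i-z_j,\ZZ)$ on $\{1,\dots,2K\}$. For a nonempty set $\Gamma$ of indices, put $b_\Gamma=\sum_{i\in\Gamma}b_i$ and $D_\Gamma=\min\{D_{ij}:i\in\Gamma,\ j\notin\Gamma\}$, with $D_\Gamma=1$ for the full set. Take a minimum spanning tree rooted at $1$. For $i\ne1$, let $i^-$ be the parent of $i$ and $\Gamma_i$ the subtree rooted at $i$. Then $D_{ii^-}=D_{\Gamma_i}$ by minimality, and
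\[
v=\Big(\sum_ib_i\Big)S(t-z_1)+\sum_{i\ne1}b_{\Gamma_i}\big[S(t-z_i)-S(t-z_{i^-})\big].
\]
Since $\int[S(t-y)-S(t-y')]^2dt\le\dist(y-y',\ZZ)$, we obtain $\int v^2dt\lesssim\max_\Gamma b_\Gamma^2D_\Gamma$. The $b_\Gamma$ are bounded, so we need only consider sets with $D_\Gamma\ge C_3\delta$, where $C_3$ is a large constant.

There are constants $c_1\le1$ and $C_4$, and an interval $I'\subset I$ of length at least $ch$, such that
\begin{equation}\label{remez}
\dist(z_i-z_j,\ZZ)\ge c_1D_{ij}\ \text{ on }I'\quad\text{whenever }D_{ij}\ge C_4\delta .
\end{equation}
If $D_{ij}\ge1/4$, this holds on all of $I$, because $h$ is small. For each remaining pair, the distance is within $O(\delta)$ of $|\pi_{ij}|$, where $\pi_{ij}$ is a polynomial of degree less than $\beta$ with $\sup_I|\pi_{ij}|\asymp D_{ij}$. Normalize these polynomials to have supremum $1$. By compactness, their product has supremum at least $c$. By Markov's inequality, its modulus is at least $c/2$ on an interval of length of order $h$. Each factor is then at least $c/2$ in modulus there, which proves \eqref{remez}.

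There are boundedly many $D_{ij}$. So we can choose a power of two $\la$, between $\max\{\Lambda,1/D_\Gamma\}$ and a constant times this number, such that no $D_{ij}$ lies in $(1/(2\la),4/(c_1\la))$. The product $\la\delta$ is as small as we wish when $C_3$ is large and $\eps$ is small. The relation $D_{ij}\le1/(2\la)$ is an equivalence, and $\Gamma$ is a union of its classes.

Let $\Gamma'$ be a class, and let $z\in\cZ_I$ be a Taylor polynomial of one of its curves. On $I'$, the curves of $\Gamma'$ are within $1/\la$ of $z$ modulo $1$. By \eqref{remez}, all other curves are at distance at least $3/\la$. Thus $\mu_0^\la(v;z(x),x)=b_{\Gamma'}(x)$ on $I'$. Now $b_{\Gamma'}$ is within $O(\delta)$ of a polynomial $\pi$ of degree less than $\beta$ on $I$, and $\int_{I'}\pi^2\gtrsim h\sup_I\pi^2$. Testing with the admissible function $\mathbf 1_{I'}\pi/\sup_I|\pi|$ gives $\sup_I|\pi|\lesssim\delta+N_I^\la(v)$. Hence $|b_\Gamma|\lesssim\delta+T_Ie_\la$ on $I$, and
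\[
b_\Gamma^2D_\Gamma\lesssim|b_\Gamma|^{p'}D_\Gamma\lesssim\delta+T_I^{p'}\max\big\{(\Lambda\delta)^{\ka_0p'},\ (\delta/D_\Gamma)^{\ka_0p'}D_\Gamma\big\}.
\]
The first entry of the maximum has order $\delta^{s\ka_0p'/(s+\ka_0)}$, which is at most $\delta$ by \eqref{cond}. The second is at most $\delta$ because $\ka_0p'\ge1$. This proves \eqref{local}. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{th:upper}.} Fix $f=F+u\in\Theta$. The set $\cG_j$ is independent of $\cY_j$, and $J+1\lesssim L$. We apply the Gaussian tail bound, conditionally on the earlier steps, together with Lemmas \ref{lem:basic}(b) and \ref{lem:entropy}. With probability at least $1-(J+1)\eps^2$,
\begin{equation}\label{event}
\begin{aligned}
\max_{\phi\in\cG}|\cY_0(\phi)-(f,\phi)|&\lesssim\eps L,\\
\max_{\phi\in\cG_j}|\cY_j(\phi)-(f,\phi)|&\lesssim\eps L^2\la_j^\rho H_{\la_{j-1}}^{-1/2}\le L^2\Xi e_{\la_j},\qquad1\le j\le J .
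\end{aligned}
\end{equation}
We work on this event. Step $0$ gives $\max_{\phi\in\cG}|(\widehat f_0-f,\phi)|\lesssim\eps L$. By Lemma \ref{lem:basic}(b),
\begin{equation}\label{step0}
\|\widehat f_0-f\|_\la\lesssim L\eps\la^\rho h^{-1/2}\quad\text{for all frequencies }\la .
\end{equation}

\underline{\bf The case $\rho\le\ka$.} Here $\eps\la^\rho h^{-1/2}\asymp e_\la$. For $\la\ge\Lambda$, we also have $\|\widehat u_0-u\|_\la\lesssim\la^{-s}\lesssim e_\la$. Thus $\|\widehat F_0-F\|_\la\lesssim T_0e_\la$ for all $\la\ge\Lambda$.

\underline{\bf The case $\rho>\ka$.} We prove by induction that
\begin{equation}\label{induct}
[\widehat F_j-F]_{\la_j}\le T_je_{\la_j}.
\end{equation}
For $j=0$, the left side is at most $\|\widehat f_0-f\|_{\la_0}+2Ae_{\la_0}$, so \eqref{step0} and \eqref{ends} suffice. Suppose that \eqref{induct} holds for $j-1$. By Lemma \ref{lem:entropy}, some $F^*\in\cN_j$ has $[F-F^*]_{\la_j}\le CT_{j-1}e_{\la_j}$. Since $[u]_{\la_j}\le Ae_{\la_j}$, relations \eqref{HB} and \eqref{event} give
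\[
\max_{\phi\in\cG_j}|\cY_j(\phi)-(F^*,\phi)|\le\Delta:=C(T_{j-1}+L^2\Xi)e_{\la_j}.
\]
The minimizer $\widehat F_j$ obeys the same bound. The test attached to the pair $\widehat F_j,F^*$ then yields $[\widehat F_j-F^*]_{\la_j}\le2\Delta$, and so $[\widehat F_j-F]_{\la_j}\le3\Delta$. As $C$ does not depend on $j$ or $C_0$, \eqref{induct} follows for large $C_0$.

At $\la_J=\Lambda$, Lemma \ref{lem:basic}(a) gives $\|u'\|_\Lambda\lesssim e_\Lambda\|u'\|_B$ for every $u'$. Therefore $\|\cdot\|_\Lambda\lesssim[\,\cdot\,]_\Lambda$. By \eqref{induct} and Lemma \ref{lem:extra}, $\|\widehat F_J-F\|_\la\lesssim T_Je_\la$ for all $\la\ge\Lambda$.

\underline{\bf Conclusion.} In both cases, Lemma \ref{lem:stab} applies on the event \eqref{event}. Off this event, $\|\widehat F_J-F\|$ is bounded. Since $\eps\lesssim\delta$, we get $\EE\|\widehat F_J-F\|^2\lesssim LT_J^2\delta$. By \eqref{est} and orthogonality,
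\[
\EE\|\widehat f-f\|^2\lesssim\EE\|\widehat F_J-F\|^2+\sum_{\omega\notin\Omega_\delta}(u,\Psi_\omega)^2+\eps^2\sum_{\omega\in\Omega_\delta}2^{(2\rho-1)j_1}.
\]
By H\"older's inequality, the energy of $u$ at levels $(j_1,j_2)$ is $O(2^{-2j_1s_1'-2j_2s_2'})$, where $s_i'=s_i+1/2-1/p'$. We have $s_1'\ge s$ and $s_2'\ge1/2$, so the second term is $O(L\delta)$. The third term is $O(L^2\delta^{2\theta-\max\{1,\rho/s\}})$. This is $O(L^2\delta)$, because $\theta>1$ and, by \eqref{cond},
\[
\theta\ge\frac{\ka_0(s+\rho)}{s+\ka_0}\ge\frac{s+\rho}{2s}.
\]
The risk is thus $O(LT_J^2\delta)$, and Lemma \ref{lem:grid} bounds $T_J$ as required. $\Box$

\subsection{Fractional noise and the sampling model.}

For a vector $c$, put $\widehat c(y)=N^{-1}\sum_ic_ie^{-2\pi\mathrm iyt_i}$. Let $y$ range over $(-N/2,N/2]$, and $m$ over the integers in this interval. We claim that, for $|a|<1$, uniformly in $N$,
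\begin{equation}\label{MZ}
\int|\widehat c(y)|^2|y|^ady\asymp\sum_m|\widehat c(m)|^2\jb m^a .
\end{equation}
We have $\widehat c(y)=\sum_m\widehat c(m)D(y-m)$, where the shifted Dirichlet kernels $D(\cdot-m)$ are orthonormal and $|D(y-m)|\lesssim(1+||y|-|m||)^{-1}$. For the upper bound, the range $|y|\le1$ is handled by the Cauchy--Schwarz inequality. Elsewhere, put $d_m=\jb m^{a/2}\widehat c(m)$ and write
\[
\jb y^{a/2}\widehat c(y)=\sum_md_mD(y-m)+\sum_md_m\big[(\jb y/\jb m)^{a/2}-1\big]D(y-m).
\]
The first sum has squared norm $\sum|d_m|^2$. The kernel of the second is at most a constant times $\max\{\jb y/\jb m,\jb m/\jb y\}^{|a|/2}/(\jb y+\jb m)$. It defines a bounded operator, by Schur's test with the weight $\jb\cdot^{-1/2}$. The lower bound in \eqref{MZ} follows by duality from the upper bound for $-a$.

The same proof applies to $\widehat c(y)=\int_0^1c(t)e^{-2\pi\mathrm iyt}dt$, $y\in\RR$. With $a=\alpha-1$, this shows that fractional noise satisfies \eqref{noise}.

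\medskip\noindent
{\bf Proof of Corollary \ref{cor}.} By \eqref{MZ},
\begin{equation}\label{dvar}
\Var\Big(N^{-1}\sum_ic_i\xi_{il}\Big)\asymp N^{-\alpha}\sum_m\jb m^{\alpha-1}|\widehat c(m)|^2 .
\end{equation}
For $x\in(x_{l-1},x_l]$ and $-N/2<m\le N/2$, put
\[
Y_m^*(x)=g_m(x_l)^{-1}N^{-1}\sum_iY(t_i,x_l)e^{-2\pi\mathrm imt_i},
\]
and put $Y_m^*=0$ for other $m$. Let $Y^*$ be the function with these Fourier coefficients, $f^*=\EE Y^*$, and $\cY(\phi)=\operatorname{Re}(Y^*,\phi)$. From \eqref{dvar} and the independence of the profiles,
\[
\Var\cY(\phi)\lesssim\eps^2\|\phi\|_+^2,\qquad\mathrm{KL}(f,f')\lesssim\eps^{-2}\|f^*-f'^*\|_-^2 .
\]
The additional smoothness assumptions give $|f_m(x)|\lesssim\jb m^{-1}$ and $|f_m(x)-f_m(x_l)|\lesssim1/M$, uniformly over $\Theta$. For $-N/2<m\le N/2$, the aliasing error is
\[
|f_m^*(x)-f_m(x_l)|\le|g_m(x_l)|^{-1}\sum_{n\ne0}|g_{m+nN}(x_l)f_{m+nN}(x_l)|\lesssim\jb m^\nu N^{-\nu-1}.
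\]
Since $\rho>1$, summing over all $m\in\ZZ$ gives $\|f^*-f\|_-\lesssim M^{-1}+N^{-\rho}$. This is $O(\eps)$ because $N^\alpha\lesssim M\lesssim N^{2\nu}$.

Hence the divergences in the proof of Theorem \ref{th:lower} remain bounded. In the proof of Theorem \ref{th:upper}, each $\cY(\phi)$ acquires a bias of size $O(\eps\|\phi\|_+)$. This changes only the constants in \eqref{event} and in the final variance term. $\Box$

\end{document}
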